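# Sharp dimension-free limits for undirected graphical model selection using diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon, Kang, Chae and Wang (2026) showed that a diffusion model with score error $\epsilon$ reveals the conditional independence graph of a $\beta$-smooth density. Their theorem needs a fixed dimension, a very small stopping time, and edges stronger than a power of $\epsilon$ whose exponent never exceeds $1/5$. We determine, up to constants, the weakest edges that can be recovered from such a model, for every score error, stopping time and dimension. For small stopping times the threshold is $\epsilon^{(\beta-2)/\beta}$. For graphs of bounded degree the constants do not depend on the dimension $D$, and only the error in each coordinate of the score has to be small. The threshold is attained by denoising a few coordinates at a time, and we prove a matching lower bound. Combined with a new bound for denoising score matching, the method is consistent from $n$ observations whenever $\log D=o(n)$ and the edge strengths are bounded below.

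**Keywords:** Diffusion models, High-dimensional statistics, Lower bounds, Model selection consistency, Undirected graphical models

## 1 Introduction

Consider a random vector $\mathbf X_0$ with a positive density $p_0$ on $[-1,1]^D$. Its conditional independence graph $G_0=([D],E_0)$ joins $i$ and $j$ when $X_{0,i}$ and $X_{0,j}$ are dependent given the other coordinates. Estimating this graph is well understood for Gaussian and discrete models. It is much harder when $p_0$ is only known to be smooth.

Kwon, Kang, Chae and Wang (2026), henceforth KKCW, proposed to read the graph off a trained diffusion model. Their main theorem treats the model as a black box. Suppose that $\log p_0$ is $\beta$-Hölder with $\beta>2$ and that the integrated score error is $\epsilon$. Up to logarithms, their estimator is consistent if every edge has strength of larger order than
$$\epsilon^{\tilde\beta/(\tilde\beta+4)},\qquad \tilde\beta=(\beta-2)\wedge1 .$$
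The theorem also requires a fixed $D$, a stopping time much smaller than the noise level used, and a uniform bound on the fitted score. KKCW leave diverging $D$ as an open problem and give no lower bound.

One obstacle is that noise destroys conditional independence. KKCW use the Hessian of the noised log-density, which is biased at non-edges. Removing all the noise would remove the bias, but this is a deconvolution in $D$ dimensions. We remove the noise from a small block of coordinates and condition on the noisy values of the others. If the block contains the neighborhood of a vertex, the Hessian entries at that vertex are restored exactly, at every noise level.

This observation leads to four results.

1. We give an explicit function $\rho$ of the score error and the training window such that all edges stronger than $C\rho$ are recovered, with no false edges (Theorem 4.3). In the usual regime $\rho\asymp\epsilon^{(\beta-2)/\beta}$. The exponent improves from $1/5$ to $1/3$ at $\beta=3$, and it tends to one as $\beta$ grows. The constant depends on the maximum degree but not on $D$.
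2. No procedure can recover all edges of strength $c\rho$, even with the help of many fresh observations (Theorem 4.5).
3. Denoising score matching attains coordinatewise error of order $n^{-\beta/(2\beta+d)}+\sqrt{(\log D)/n}$, where $d$ bounds the clique size (Theorem 4.6). This settles the diverging-$D$ problem for bounded degree.
4. In the usual regime, a greedy search needs only $O(D^2)$ blocks (Theorem 5.1).

Our estimator differs from that of KKCW. It solves low-dimensional convex programs, and we assume that these are solved exactly.

Section 2 collects background, and Section 3 defines the estimator. Section 4 states the main results, Section 5 reduces the search, and Section 6 concludes. Related work and all proofs are in the Appendix.

### Notations and definitions

We write $[D]=\{1,\ldots,D\}$, and $\mathbf x_A$ and $\mathbf x_{-A}$ for the coordinates of $\mathbf x$ inside and outside $A\subseteq[D]$. The Euclidean norm is $|\cdot|$, and $\|g\|_p$ is the $L^p$ norm of $g$ on its domain. The $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ density is $\phi_\sigma$, and $\mathbf Z$ is a standard Gaussian vector independent of everything else.

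For $\lambda>0$ let $\lambda_0=\lceil\lambda\rceil-1$. The norm $\|g\|_{\mathcal H^\lambda}$ is the sum of the suprema of all derivatives of order at most $\lambda_0$ and the $(\lambda-\lambda_0)$-Hölder seminorms of those of order $\lambda_0$. Unless stated otherwise, the positive constants $c,C,C_1,\ldots$ and those implicit in $\lesssim$ and $\asymp$ depend only on the parameters $(\beta,K,\Delta)$ of Section 4.1.

## 2 Preliminaries

### 2.1 Undirected graphical models

Let $V_i$ consist of $i$ and its neighbors in $G_0$. Since $p_0$ is positive, the function $\ell_i(\mathbf x)=\log p_0(x_i\mid\mathbf x_{-i})$ depends only on $\mathbf x_{V_i}$ (Lauritzen, 1996). For $i\ne j$ put
$$H_{ij}=\partial_i\partial_j\log p_0=\partial_i\partial_j\ell_i,\qquad \kappa_{ij}=\mathbb E|H_{ij}(\mathbf U)|,$$
where $\mathbf U$ is uniform on $[-1,1]^D$. When $\log p_0$ is twice continuously differentiable, $(i,j)\in E_0$ if and only if $\kappa_{ij}>0$ (Spantini et al., 2018, Lemma 2).

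We measure the signal by $\kappa_{\min}=\min_{(i,j)\in E_0}\kappa_{ij}$, with $\min\emptyset=\infty$. KKCW use $C_\gamma=\min_{(i,j)\in E_0}\mathbb E|H_{ij}(\gamma\mathbf U)|$ for a fixed $\gamma<1$. If all degrees are at most $\Delta$, then $\kappa_{\min}\ge\gamma^{\Delta+1}C_\gamma$. A guarantee in terms of $\kappa_{\min}$ therefore implies one in terms of $C_\gamma$.

### 2.2 Diffusion models

The Ornstein–Uhlenbeck process started at $\mathbf X_0$ can be represented at time $t$ as $\mathbf X_t=\mu_t\mathbf X_0+\sigma_t\mathbf Z$, where $\mu_t=e^{-t}$ and $\sigma_t^2=1-\mu_t^2$. Put $s_t=\sigma_t/\mu_t$. Then $s_t^2\ge t$ for all $t$, and $s_t^2\asymp t$ for $t\le2$. Let $p_t$ be the density of $\mathbf X_t$. Its score is
$$\mathbf f_0(\mathbf y,t)=\nabla\log p_t(\mathbf y)=\sigma_t^{-2}\{\mu_t\mathbb E[\mathbf X_0\mid\mathbf X_t=\mathbf y]-\mathbf y\}.\tag{2.1}$$

A diffusion model supplies a measurable estimate $\widehat{\mathbf f}$ of $\mathbf f_0$ on a time window $[\underline T,\overline T]$. We measure its accuracy in the worst coordinate:
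$$\mathcal E(t_1,t_2)^2=\max_{i\in[D]}\int_{t_1}^{t_2}\!\!\int\{\widehat f_i(\mathbf y,t)-f_{0,i}(\mathbf y,t)\}^2p_t(\mathbf y)\,d\mathbf y\,dt .\tag{2.2}$$
KKCW bound the sum over $i$, which can be $D$ times larger.

For a function $v$ on $[-1,1]^a$, define the noising operator
$$\mathsf N_tv(\mathbf y)=\int_{[-1,1]^a}v(\mathbf x)\phi_{\sigma_t}(\mathbf y-\mu_t\mathbf x)\,d\mathbf x,\qquad w_t=\mathsf N_t1 .$$

## 3 Graphical model selection by local denoising

Let $\Delta$ bound the degrees of $G_0$. A *block* is a nonempty set $A\subseteq[D]$ of size $a\le2\Delta+2$. Let $r_{A,t,\mathbf y}$ be the density of the clean block $\mathbf X_{0,A}$ given the noisy remainder $\mathbf X_{t,-A}=\mathbf y_{-A}$. Theorem 4.1 provides a constant $M$ for which this density lies in the convex set
$$\mathcal R_a=\{\text{densities } r \text{ on }[-1,1]^a:\ r\ge1/M,\ \|r\|_{\mathcal H^\beta}\le M\}.$$
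We estimate it by
$$\widehat r_{A,t,\mathbf y}\in\operatorname*{argmin}_{r\in\mathcal R_a}\mathcal L(r),\qquad
\mathcal L(r)=\int_{\mathbb R^a}\frac{\big|\nabla\mathsf N_tr(\mathbf z)-\widehat{\mathbf f}_A\big((\mathbf z,\mathbf y_{-A}),t\big)\,\mathsf N_tr(\mathbf z)\big|^2}{w_t(\mathbf z)}\,d\mathbf z .\tag{3.1}$$
The objective is a convex quadratic. The set $\mathcal R_a$ is compact in the supremum norm, and $\mathcal L$ is either continuous or identically infinite on it. We can therefore fix a measurable choice of minimizer. For $r\in\mathcal R_a$ and distinct $i,j\in A$, write $\kappa_{ij}(r)=2^{-a}\|\partial_i\partial_j\log r\|_1$.

The values $\mathbf y_{-A}$ come from *anchors*. Fix $t\in(0,1]$. The anchors $(T^b,\mathbf Y^b)$, $b\in[m]$, are i.i.d. and independent of $\widehat{\mathbf f}$. Each $T^b$ is uniform on $[t,2t]$, and given $T^b$ the vector $\mathbf Y^b$ has density $p_{T^b}$. They are obtained by adding noise to $m$ held-out observations.

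**Algorithm 1 (Graph estimation by local denoising).**

1. Input: $\widehat{\mathbf f}$, the anchors, and a threshold $\tau$.
2. For each block $A$ and distinct $i,j\in A$, let $\widehat\kappa_{ij}(A)$ be a median of $\kappa_{ij}(\widehat r_{A,T^b,\mathbf Y^b})$ over $b\in[m]$.
3. For $i<j$, set $\widehat\kappa_{ij}=\min_S\max_{S'}\widehat\kappa_{ij}(S\cup S'\cup\{j\})$, where $S$ and $S'$ range over the sets of size $\Delta+1$ that contain $i$.
4. Return the graph $\widehat G$ whose edges are the pairs with $\widehat\kappa_{ij}>\tau$.

In the fixed-dimensional setting of KKCW one can take $\Delta=D-1$. Step 3 then uses only the block $[D]$, so the anchors reduce to random times and no held-out data are needed. In high dimensions some data are indispensable; see Section A.2.

## 4 Selection consistency

### 4.1 Assumptions

Fix $\beta>2$, $K>\log2$ and an integer $\Delta$ with $1\le\Delta\le D-1$.

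> **(L)** The density $p_0$ is positive and continuous on $[-1,1]^D$, the graph $G_0$ has maximum degree at most $\Delta$, and $\|\ell_i\|_{\mathcal H^\beta}\le K$ for every $i$.

KKCW assume a bound on $\|\log p_0\|_{\mathcal H^\beta}$, their condition (S). It implies (L) with $\Delta=D-1$ and a larger $K$, so their whole setting is covered. Condition (L) can also hold with fixed constants as $D\to\infty$. It permits interactions of higher order than pairs, and it involves no log-concavity, incoherence or decay of correlations.

### 4.2 Edge identification via denoised blocks

The first result says that a denoised block carries the exact Hessian entries, and that the score determines them stably.

**Theorem 4.1.** *Assume (L). There is a constant $M=M(\beta,K,\Delta)$ such that the following hold for every block $A$ of size $a$, every $t\in(0,2]$ and all distinct $i,j\in A$.*

*(i) For every $\mathbf y$, the density $r=r_{A,t,\mathbf y}$ lies in $\mathcal R_a$ and satisfies $\mathbf f_{0,A}((\cdot,\mathbf y_{-A}),t)=\nabla\log\mathsf N_tr$. If $V_i\subseteq A$, then $\partial_i\partial_j\log r=H_{ij}$, and hence $\kappa_{ij}(r)=\kappa_{ij}$.*

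*(ii) Let $r,r'\in\mathcal R_a$ and $\eta^2=\int|\nabla\log\mathsf N_tr'-\nabla\log\mathsf N_tr|^2w_t$. For every $k\ge1$,*
$$\|\partial_i\partial_j\log r'-\partial_i\partial_j\log r\|_1\le C\{k^{2-\beta}+k(1+kt/2)^k\eta\}.$$

To apply part (ii) to the estimator (3.1), hold $\widehat{\mathbf f}$ fixed and define the local score error by
$$\eta_A(t,\mathbf y)^2=\mathbb E\big[|\widehat{\mathbf f}_A(\mathbf X_t,t)-\mathbf f_{0,A}(\mathbf X_t,t)|^2\ \big|\ \mathbf X_{t,-A}=\mathbf y_{-A}\big].$$

**Corollary 4.2.** *In the setting of Theorem 4.1, for every $k\ge1$,*
$$|\kappa_{ij}(\widehat r_{A,t,\mathbf y})-\kappa_{ij}(r_{A,t,\mathbf y})|\le C\{k^{2-\beta}+k(1+kt/2)^k\eta_A(t,\mathbf y)\}.$$

### 4.3 Estimator consistency

Call $(\epsilon,\underline T,\overline T)$ *admissible* if $\epsilon>0$, $0\le\underline T\le1$, $0<\overline T\le\infty$ and $\overline T\ge2\underline T$. Define
$$\omega(k)=k^{-\beta}\big(1\wedge k\overline T^{1/2}\big)(1+k\underline T)^{-k},\qquad k_*=\min\{k\ge1:\omega(k)\le\epsilon\},\qquad \rho=k_*^{2-\beta}.\tag{4.1}$$
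Informally, $\omega(k)$ describes how faint a trace a $\beta$-smooth perturbation of frequency $k$ can leave in the score. Thus $k_*$ is the resolution of the model, and $\rho$ is the size of a Hessian entry at that resolution.

**Theorem 4.3.** *Assume (L). Let $t\in(0,1]$, $\delta\in(0,1)$ and $m\ge8\{(2\Delta+2)\log D+\log(1/\delta)\}$. Conditionally on $\widehat{\mathbf f}$, with probability at least $1-\delta$,*
$$\max_{i<j}|\widehat\kappa_{ij}-\kappa_{ij}|\le C_1\inf_{k\ge1}\big\{k^{2-\beta}+kt^{-1/2}(1+kt)^k\,\mathcal E(t,2t)\big\}.\tag{4.2}$$
*Suppose in addition that $\mathcal E(\underline T,\overline T)\le\epsilon$ for an admissible triple, and take $t=\underline T\vee\{k_*^{-2}\wedge(\overline T/2)\}$. Then the right side of (4.2) is at most $C_2\rho$. On the same event, with $\tau=C_2\rho$, the graph $\widehat G$ has no false edge and contains every edge with $\kappa_{ij}>2C_2\rho$. In particular, $\widehat G=G_0$ if $\kappa_{\min}>2C_2\rho$.*

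For $\epsilon\le1$, solving (4.1) gives four regimes. In the table, $L_\epsilon=\log(e\underline T^{\beta/2}/\epsilon)$.

| Regime | Order of $\rho$ |
|---|---|
| $\overline T\le\epsilon^{2/\beta}$ | $1\wedge(\epsilon/\overline T^{1/2})^{(\beta-2)/(\beta-1)}$ |
| $\underline T\le\epsilon^{2/\beta}\le\overline T$ | $\epsilon^{(\beta-2)/\beta}$ |
| $\underline T\ge\epsilon^{2/\beta}$ and $\underline TL_\epsilon\le1$ | $(\underline T/L_\epsilon)^{(\beta-2)/2}$ |
| $\underline T\ge\epsilon^{2/\beta}$ and $\underline TL_\epsilon\ge1$ | $\{\log(e\underline TL_\epsilon)/L_\epsilon\}^{\beta-2}$ |

The second row is the usual regime. The last row shows that $\rho\to0$ as $\epsilon\to0$ even if the stopping time stays constant.

The next statement has the same form as the theorem of KKCW.

**Corollary 4.4.** *Assume (L), and let $m$ be as in Theorem 4.3. Let $0<\kappa\le\kappa_{\min}\wedge1$, $B\ge1$ and $0<t\le1\wedge B\kappa^{2/(\beta-2)}$. If $\mathbb E[\mathcal E(t,2t)]\le\epsilon_n$ and $\tau=\kappa/2$, then*
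$$\mathbb P(\widehat G\ne G_0)\le\delta+\frac{C\epsilon_n}{t\kappa},\qquad C=C(\beta,K,\Delta,B).$$

The error bound in Theorem 4.3 of KKCW is at least a constant times
$$\frac{\epsilon_n\{\log(1/\epsilon_n)\}^{3/2}}{t^2C_\gamma},$$
and it requires $t\lesssim C_\gamma^{2/\tilde\beta}$. Take any $t\ge2\underline T$ allowed there. Under their hypotheses, Corollary 4.4 on the window $[t/2,t]$ gives a bound of order $\epsilon_n/(tC_\gamma)$. The term $\delta$ can be made arbitrarily small, because only random times are drawn when $\Delta=D-1$.

We thus gain a factor $t$, and we drop the logarithm, the additional term involving $\underline T$, and the uniform bound on the fitted score. We may also take $t$ as large as $\kappa^{2/(\beta-2)}$. This gives consistency as soon as $\kappa\gg\epsilon_n^{(\beta-2)/\beta}$.

### 4.4 Optimality

The threshold $\rho$ cannot be lowered in any of the four regimes.

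**Theorem 4.5.** *Let $\gamma\in(0,1]$ and $B\ge1$. There is a constant $c=c(\beta,K,\gamma,B)>0$ with the following property. For every $D\ge2$ and every admissible triple, there are a non-random function $\widehat{\mathbf f}$ and a finite family of densities such that:*

*(i) Every member satisfies (L) with $\Delta=1$, has $\kappa_{\min}\wedge C_\gamma\ge c\rho$, and has $\mathcal E(\underline T,\overline T)\le\epsilon$. The last bound holds even if the maximum in (2.2) is replaced by a sum.*

*(ii) Every estimator based on $\widehat{\mathbf f}$ and on $m\le Bk_*^{2\beta}\log D$ noiseless observations returns a wrong graph with probability at least $3/8$ under some member.*

For fixed $\delta$, Theorem 4.3 uses $O(\log D)$ noisy observations, so the two theorems match up to constants. The densities constructed in the proof also satisfy (S) with constant $D\log2+1$.

### 4.5 Score estimation in diverging dimension

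It remains to show that $\mathcal E$ can be small when $D\gg n$. Given observations $\mathbf X^1,\ldots,\mathbf X^n$ from $p_0$ and function classes $\mathcal F_i$, denoising score matching on $[t,2t]$ is
$$\widehat f_i\in\operatorname*{argmin}_{f\in\mathcal F_i}\frac1n\sum_{b=1}^nL_{i,f}(\mathbf X^b),\qquad
L_{i,f}(\mathbf x)=\int_t^{2t}\mathbb E\big[\{f(\mu_u\mathbf x+\sigma_u\mathbf Z,u)+Z_i/\sigma_u\}^2\big]\,du .\tag{4.3}$$

**Theorem 4.6.** *Assume (L), and suppose that the cliques of $G_0$ have size at most $d$, where $2\le d\le\Delta+1$. Let $\delta\in(0,1)$, suppose that*
$$\epsilon_n:=n^{-\beta/(2\beta+d)}+\sqrt{\log(D/\delta)/n}\le1,$$
*and put $t=\epsilon_n^{2/\beta}$. There are finite classes $\mathcal F_i$, not depending on $p_0$ or $G_0$, for which (4.3) satisfies $\mathcal E(t,2t)\le C\epsilon_n$ with probability at least $1-\delta$. Consequently, with $m$ as in Theorem 4.3,*
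$$\max_{i<j}|\widehat\kappa_{ij}-\kappa_{ij}|\le C\epsilon_n^{(\beta-2)/\beta}$$
*with probability at least $1-2\delta$.*

Taking $\delta=1/n$, the graph is recovered consistently when
$$\kappa_{\min}\ge C\Big\{n^{-\frac{\beta-2}{2\beta+d}}+\Big(\frac{\log D}{n}\Big)^{\frac{\beta-2}{2\beta}}\Big\}.\tag{4.4}$$
For fixed $D$, the exponent obtained by KKCW is $\tilde\beta\beta/\{(\tilde\beta+4)(2\beta+d)\}$, which is strictly smaller for every $\beta>2$. For edges of constant strength, (4.4) only asks that $\log D\le cn$ and that $n$ be large.

When $n^{d/(2\beta+d)}\le\log D\le cn$, condition (4.4) is optimal up to a constant among all estimators based on $2n$ observations. This follows from Theorem 4.5 with $\underline T=0$, $\overline T=\infty$, $\epsilon=\sqrt{(\log D)/n}$ and $B=2$. For smaller $D$ we claim optimality only as a function of the score error. A test built directly from the training data may detect weaker edges.

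## 5 A faster search strategy

Algorithm 1 visits up to $D^{2\Delta+2}$ blocks. At small noise levels a greedy search is enough.

Let $\overline\kappa_{ij}(A)$ be the mean of the $m$ values whose median is $\widehat\kappa_{ij}(A)$. For each $i$, start from $S=\{i\}$. Add a vertex $j\notin S$ that maximizes $\overline\kappa_{ij}(S\cup\{j\})$, and repeat until $|S|=\Delta+1$. Call the result $\widehat S_i$, and set $\widetilde\kappa_{ij}=\widehat\kappa_{ij}(\widehat S_i\cup\{j\})$. This procedure visits at most $(\Delta+1)D^2$ blocks, each of size at most $\Delta+2$.

**Theorem 5.1.** *Assume (L), and let $t,\delta,m$ be as in the first part of Theorem 4.3. Put*
$$\xi=t^{(\beta-2)/2}+\frac{\mathcal E(t,2t)}{t}+\frac{\log(D/\delta)}m .$$
*There is a constant $C_3$ such that, if $\kappa_{\min}\ge C_3\xi$, then (4.2) holds for $\widetilde\kappa_{ij}$ with conditional probability at least $1-2\delta$.*

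In the setting of Theorem 4.6 with $m=n$, we have $\xi\lesssim\epsilon_n^{(\beta-2)/\beta}$. The greedy search therefore also succeeds under (4.4).

## 6 Conclusion

We have found the smallest edge strength at which a diffusion model of given accuracy determines the conditional independence graph. For bounded degree, the answer does not depend on the dimension.

Several questions remain. Our constants depend on $\Delta$, and the method needs $\beta$, $K$ and $\Delta$ as inputs. The classes in Theorem 4.6 are finite sets of exact scores, and a version for neural networks would be useful. We have also not studied the numerical solution of (3.1).

# Appendix

## A Related work and illustrative example

### A.1 Related work

The problem studied here, with an integrated score error as input and an averaged Hessian as signal, is due to KKCW. Hessian scores were used earlier for graph selection by Baptista et al. (2024), among others. Working directly with samples, Fan et al. (2026) recover pairwise nonparametric models in growing dimension under restricted conditioning and margin assumptions. Gao et al. (2025) study the optimal sample size for poly-forests. These papers do not ask what an arbitrary score estimate of given accuracy reveals. The preprint arXiv:2612.34206 answers a question of that kind for a different target, the topology of a support that is an embedded metric graph.

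In fixed dimension, Kwon, Kim, Ohn and Chae (2026) and Fan et al. (2025) obtain the score rate $n^{-\beta/(2\beta+d)}$, up to logarithms, with neural networks. Gottwald et al. (2025) prove dimension-independent bounds for localized score matching when the density is log-concave and the graph is known. Xi (2026) relates locality of the score to spatial mixing of the posterior. Theorem 4.6 uses this kind of locality, which we derive from the comparison method of Dobrushin (1970). Yakovlev et al. (2025) use interpolation inequalities to pass from score error to Hessian error for Gaussian-smoothed densities. We also interpolate, but our target is the clean density.

Several other ingredients have earlier sources. Step 3 of Algorithm 1 adapts the neighborhood search of Bresler et al. (2007). Growing and then pruning a neighborhood, as in Section 5, follows Bresler (2015). Fourier deconvolution is classical (Fan, 1991), and the benefit of compact support in deconvolution was studied by Meister (2007). The lower bound combines moment cancellation with the usual chi-squared argument for mixtures.

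### A.2 Illustrative example

This example shows why anchors are needed when $D$ is large. Fix $\overline T<\infty$ and a small $\theta\in(0,1/2]$. Let $p$ be uniform and let
$$p'(\mathbf x)=2^{-D}(1+\theta x_1x_2)\prod_{l\ge3}(1+\theta x_l).$$
Both densities satisfy (L). The first has no edge, and the second has $\kappa_{12}\ge4\theta/9$. By (B.9) below with $g(x)=x$, their scores differ by at most a constant in each coordinate.

Let $\widehat{\mathbf f}(\mathbf y,t)$ be the score of $p'$ when the average of $y_3,\ldots,y_D$ exceeds $\mu_t\theta/6$, and the score of $p$ otherwise. This average has mean $0$ under $p_t$ and mean $\mu_t\theta/3$ under $p'_t$. Its variance is at most $1/(D-2)$. Chebyshev's inequality gives $\mathcal E(\underline T,\overline T)^2\le C(\theta,\overline T)/D$ for both densities. Hence, for any $\epsilon>0$ and all large $D$, the function $\widehat{\mathbf f}$ alone cannot determine the graph.

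## B Proofs

### B.1 Proof outlines

For Theorem 4.1, the denoised block density is a mixture of conditional densities that share the factor $e^{\ell_i}$. Stability is proved by Fourier inversion when $kt\le1$ and by recovering moments when $kt>1$. Theorem 4.3 then follows from the concentration of medians.

For Theorem 4.5, we build a perturbation from high-order finite differences, so that noise nearly erases it. For Theorem 4.6, we show that each score coordinate is determined to sufficient accuracy by a ball of fixed radius in the graph. For Theorem 5.1, we show that the statistic of a non-neighbor is smaller than that of the strongest missing neighbor by a factor of order $\sqrt t$.

We use one fact about truncated Gaussians. Let $\nu_{y,s}$ be $\mathcal N(y,s^2)$ conditioned on $[-1,1]$. The Brascamp–Lieb (1976) variance inequality and the bounded support give
$$\operatorname{Var}(\nu_{y,s})\le s^2\wedge1.\tag{B.1}$$

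### B.2 Proof of Theorem 4.1

Write $Q=[-1,1]^a$ and $Q^\vartheta=[-1+\vartheta,1-\vartheta]^a$. We first record two elementary inequalities.

**Lemma B.1.** *Let $\lambda>1$ and $\|g\|_{\mathcal H^\lambda}\le C_0$ on $Q$. For $k\ge1$ and $0<\vartheta\le1/2$,*
$$\|\nabla g\|_1\le C(k\|g\|_1+k^{1-\lambda}),\tag{B.2}$$
$$\|g\|_1\le C(\|g\|_{L^1(Q^\vartheta)}+\vartheta^{\lambda+1}),\tag{B.3}$$
*where $C=C(a,\lambda,C_0)$.*

*Proof.* Let $I\subseteq Q$ be a cube of side $h$, and let $I'$ be the concentric cube of side $h/2$. Let $P$ be the Taylor polynomial of $g$ of degree $\lceil\lambda\rceil-1$ at their center. On $I$ we have $|g-P|+h|\nabla g-\nabla P|\le Ch^\lambda$.

Equivalence of norms on polynomials of bounded degree, together with scaling, gives $\|P\|_{L^1(I)}+h\|\nabla P\|_{L^1(I)}\le C\|P\|_{L^1(I')}$. Hence
$$\|g\|_{L^1(I)}+h\|\nabla g\|_{L^1(I)}\le C(\|g\|_{L^1(I')}+h^{\lambda+a}).$$
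Summing over the grid of side $h=2/\lceil k\rceil$ proves (B.2).

For (B.3), take the grid of side $h=2/\lfloor1/(2\vartheta)\rfloor\in[4\vartheta,8\vartheta]$. Every $I'$ lies in $Q^\vartheta$, and so does every $I$ that does not touch $\partial Q$. Apply the last display to the at most $Ch^{1-a}$ cubes that touch $\partial Q$. ∎

*Proof of part (i).* Setting the coordinate $x_l$ to zero changes $\log p_0$ and $\ell_l$ by the same amount. Doing this successively for $l\in A$ shows that
$$\mathbf x_A\mapsto\log p_0(\mathbf x_A,\mathbf x_{-A})-\log p_0(\mathbf 0,\mathbf x_{-A})$$
has $\mathcal H^\beta$ norm at most $2aK$. After exponentiating and normalizing, we get $p_0(\cdot\mid\mathbf x_{-A})\in\mathcal R_a$ for a suitable $M=M(\beta,K,\Delta)$.

Let $\pi$ be the law of $\mathbf X_{0,-A}$ given $\mathbf X_{t,-A}=\mathbf y_{-A}$. Since the noise is independent of $\mathbf X_0$,
$$r(\mathbf x_A)=\int p_0(\mathbf x_A\mid\mathbf x_{-A})\,\pi(d\mathbf x_{-A}).$$
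The class $\mathcal R_a$ is closed under mixtures, so $r\in\mathcal R_a$. For the same reason, the marginal density of $\mathbf X_{0,A}$ lies in $\mathcal R_a$.

The conditional density of $\mathbf X_{t,A}$ given $\mathbf X_{t,-A}=\mathbf y_{-A}$ is $\mathsf N_tr$. Differentiating its logarithm gives the score identity.

Finally, $p_0(\mathbf x_A\mid\mathbf x_{-A})=e^{\ell_i(\mathbf x)}p_0(\mathbf x_{A\setminus\{i\}}\mid\mathbf x_{-A})$. If $V_i\subseteq A$, the first factor does not involve $\mathbf x_{-A}$ and comes out of the integral. Then $\log r-\ell_i$ does not depend on $x_i$, and therefore $\partial_i\partial_j\log r=H_{ij}$. ∎

*Proof of part (ii).* Put $s=s_t$ and $v=r'-r$. In convolutions, functions on $Q$ are extended by zero. Norms of $v$ and of its derivatives are always taken over $Q$. Define
$$q=r*\phi_s,\qquad q'=r'*\phi_s,\qquad w=1_Q*\phi_s,\qquad h=q'/q-1,\qquad \bar v=v*\phi_s=hq .$$

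**Step 1: the noised densities are close.** Both $q/w$ and $q'/w$ lie in $[1/M,M]$. Rescaling by $\mu_t$ gives $\int|\nabla\log(q'/q)|^2w\le\eta^2$, so $\int|\nabla h|^2w\le C\eta^2$.

The density $2^{-a}w$ is that of a uniform vector plus an independent Gaussian vector. Poincaré constants add under convolution, so its Poincaré constant is at most $1+s^2\le C$. Since $\int hq=0$, we have $\int h^2q\le\int(h-c_0)^2q\le M\int(h-c_0)^2w$ for every real $c_0$. It follows that
$$\int(h^2+|\nabla h|^2)\,w\le C\eta^2,\qquad\|\bar v\|_{L^1(\mathbb R^a)}\le C\eta .\tag{B.4}$$
The next two steps show that, for every $k\ge1$,
$$\|v\|_1+\|\nabla v\|_1+\|\nabla^2v\|_1\le C\{k^{2-\beta}+k(1+kt)^{Ck}\eta\}.\tag{B.5}$$

**Step 2: the case $kt\le1$.** Let $\vartheta=k^{-1+1/\beta}/2$ and $J=\lceil\beta^2\rceil$. Then
$$\vartheta^\beta\le k^{1-\beta},\qquad \vartheta^{-1}\le2k,\qquad (k\vartheta)^{-J}\le Ck^{-\beta}.$$

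We first bound $\nabla\bar v$ away from the boundary. For $\mathbf y\in Q^{\vartheta/2}$ and all $\mathbf x\in\mathbb R^a$,
$$|r(\mathbf x)-r(\mathbf y)|\le C|\mathbf x-\mathbf y|+C(|\mathbf x-\mathbf y|/\vartheta)^J,$$
where the second term covers $\mathbf x\notin Q$. Since $\nabla q(\mathbf y)=\int\nabla\phi_s(\mathbf y-\mathbf x)\{r(\mathbf x)-r(\mathbf y)\}\,d\mathbf x$, we get
$$|\nabla q(\mathbf y)|\le C+Cs^{J-1}\vartheta^{-J}=C+C(ks)^{J-1}k(k\vartheta)^{-J}\le Ce^{k^2s^2}.$$
Now $\nabla\bar v=q\nabla h+h\nabla q$, and $w\ge c$ on $Q$ because $s\le C$. By (B.4),
$$\|\nabla\bar v\|_{L^1(Q^{\vartheta/2})}\le Ce^{k^2s^2}\eta .\tag{B.6}$$

Next we approximate $v$ by its low frequencies. Fix a real Schwartz function $\psi$ whose Fourier transform $\widehat\psi$ equals one near the origin and vanishes outside the unit ball. Convolution with $\psi_k=k^a\psi(k\,\cdot)$ leaves polynomials unchanged. For $\mathbf x\in Q^\vartheta$, let $P_{\mathbf x}$ be the Taylor polynomial of $v$ of degree $\lceil\beta\rceil-1$ at $\mathbf x$. For all $\mathbf x'\in\mathbb R^a$,
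$$|v(\mathbf x')-P_{\mathbf x}(\mathbf x')|\le C|\mathbf x'-\mathbf x|^\beta+C(|\mathbf x'-\mathbf x|/\vartheta)^J .$$
Integrating against $|\nabla\psi_k(\mathbf x-\mathbf x')|$ gives
$$|\nabla(\psi_k*v)(\mathbf x)-\nabla v(\mathbf x)|\le Ck^{1-\beta}+Ck(k\vartheta)^{-J}\le Ck^{1-\beta}.\tag{B.7}$$

We now deconvolve. Let $\Lambda$ have Fourier transform $\widehat\psi(\boldsymbol\zeta)\exp(k^2s^2|\boldsymbol\zeta|^2/2)$, and put $F=k^a\Lambda(k\,\cdot)$. Then $\psi_k*v=F*\bar v$. Each derivative of $\widehat\Lambda$ of fixed order is supported in the unit ball and bounded by $Ce^{k^2s^2}$. Hence each fixed Schwartz seminorm of $\Lambda$ is at most $Ce^{k^2s^2}$.

Let $\chi$ be a fixed smooth cutoff that equals one on $\{|\mathbf x|\le1/4\}$ and zero on $\{|\mathbf x|\ge1/2\}$. Split $F=F_1+F_2$ with $F_1=F\chi(\cdot/\vartheta)$. Then
$$\|F_1\|_1\le Ce^{k^2s^2},\qquad\|\nabla F_2\|_1\le C(k+\vartheta^{-1})(k\vartheta)^{-J}e^{k^2s^2}\le Ce^{k^2s^2}.$$
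We have $\nabla(\psi_k*v)=F_1*\nabla\bar v+\nabla F_2*\bar v$. On $Q^\vartheta$, the first term involves $\nabla\bar v$ only on $Q^{\vartheta/2}$. Young's inequality, (B.4), (B.6) and (B.7) therefore yield
$$\|\nabla v\|_{L^1(Q^\vartheta)}\le C(k^{1-\beta}+e^{2k^2s^2}\eta).$$

Apply Lemma B.1 to each $\partial_lv$ with $\lambda=\beta-1$. By (B.3), the last bound also holds for $\|\nabla v\|_1$. By (B.2), it follows that $\|\nabla^2v\|_1\le C(k^{2-\beta}+ke^{2k^2s^2}\eta)$. Since $\int_Qv=0$, the $L^1$ Poincaré inequality on the cube gives $\|v\|_1\le C\|\nabla v\|_1$.

Finally, $s^2\le Ct$ and $kt\le2\log(1+kt)$, so $e^{2k^2s^2}\le(1+kt)^{Ck}$. This proves (B.5) when $kt\le1$.

**Step 3: the case $kt>1$.** Let $N=\lceil k\rceil$, and let $\mathbf Z'$ be an independent copy of $\mathbf Z$. For a multi-index $\boldsymbol\alpha$ with entries at most $N$, put
$$W_{\boldsymbol\alpha}(\mathbf y)=\mathbb E\prod_{l=1}^a(y_l+\mathrm isZ'_l)^{\alpha_l},\qquad \mathrm i=\sqrt{-1}.$$
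By rotation invariance, every positive integer power of $Z_l+\mathrm iZ'_l$ has mean zero. Thus $\mathbb EW_{\boldsymbol\alpha}(\mathbf x+s\mathbf Z)=\mathbf x^{\boldsymbol\alpha}$. Jensen's inequality and Gaussian moment bounds give
$$\int W_{\boldsymbol\alpha}^2\,q\le\mathbb E\prod_{l=1}^a(1+s|Z_l+\mathrm iZ_l'|)^{2N}\le(1+Cs\sqrt N)^{2aN}.$$
By (B.4) and the Cauchy–Schwarz inequality,
$$\Big|\int_Qv(\mathbf x)\,\mathbf x^{\boldsymbol\alpha}d\mathbf x\Big|=\Big|\int W_{\boldsymbol\alpha}\,hq\Big|\le\{C(1+kt)\}^{aN}\eta .$$

Let $\Pi$ be the $L^2(Q)$ projection onto polynomials of degree at most $N$ in each variable. This space has an orthonormal basis of $(N+1)^a$ products of Legendre polynomials. The absolute values of the monomial coefficients of each basis element sum to at most $C^N$. Since $1+kt>2$, we obtain $\|\Pi v\|_2\le(1+kt)^{Ck}\eta$.

Jackson's theorem (Timan, 1963) states that some polynomial in this space approximates $v$ uniformly on $Q$ within $CN^{-\beta}\|v\|_{\mathcal H^\beta}$. Hence $\|v-\Pi v\|_2\le Ck^{-\beta}$, and
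$$\|v\|_1\le C\{k^{-\beta}+(1+kt)^{Ck}\eta\}.$$
Apply (B.2) to $v$ and then to each $\partial_lv$. Since $k\le(1+kt)^k$, this proves (B.5) when $kt>1$.

**Step 4: conclusion.** We have $\partial_i\partial_j\log r=\partial_i\partial_jr/r-\partial_ir\,\partial_jr/r^2$. The bounds defining $\mathcal R_a$ therefore give
$$|\partial_i\partial_j\log r'-\partial_i\partial_j\log r|\le C(|v|+|\nabla v|+|\nabla^2v|).$$
Let $C'\ge2$ be at least the constant in the exponent of (B.5). For $k\ge C'$, the claim follows from (B.5) with $k/C'$ in place of $k$. For $k<C'$, it holds because its left side is bounded by a constant. ∎

### B.3 Proof of Corollary 4.2

Write $r=r_{A,t,\mathbf y}$ and $\widehat r=\widehat r_{A,t,\mathbf y}$. We may assume that $\eta_A=\eta_A(t,\mathbf y)$ is finite. For any $r'\in\mathcal R_a$,
$$\mathcal L(r')=\int|\nabla\log\mathsf N_tr'-\widehat{\mathbf f}_A|^2\,\frac{(\mathsf N_tr')^2}{w_t}\ge M^{-2}\int|\nabla\log\mathsf N_tr'-\widehat{\mathbf f}_A|^2w_t .$$
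Theorem 4.1(i) and the bound $\mathsf N_tr\le Mw_t$ give $\mathcal L(\widehat r)\le\mathcal L(r)\le M\eta_A^2$. By the triangle inequality,
$$\int|\nabla\log\mathsf N_t\widehat r-\nabla\log\mathsf N_tr|^2w_t\le4M^3\eta_A^2 .$$
Now apply Theorem 4.1(ii). ∎

### B.4 Proofs of Theorem 4.3 and Corollary 4.4

Condition on $\widehat{\mathbf f}$ and write $\mathcal E=\mathcal E(t,2t)$. For each block $A$, the tower property gives
$$\mathbb E\big[\eta_A(T^b,\mathbf Y^b)^2\big]\le|A|\,\mathcal E^2/t .\tag{B.8}$$
Call anchor $b$ good for $A$ if $\eta_A(T^b,\mathbf Y^b)^2\le4|A|\mathcal E^2/t$. By Markov's inequality, each anchor is good with probability at least $3/4$. By Hoeffding's inequality, more than half of the anchors are good except with probability $e^{-m/8}$. There are at most $D^{2\Delta+2}$ blocks, so this holds for all blocks with probability at least $1-\delta$.

Work on this event, and let $\Xi$ denote the right side of (4.2). Theorem 4.1(i), Corollary 4.2 and $T^b\le2t$ show that, for a suitable $C_1\ge1$,
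$$|\widehat\kappa_{ij}(A)-\kappa_{ij}|\le\Xi\qquad\text{for every block } A\supseteq V_i\cup\{j\}.$$
Choose $S_0\supseteq V_i$ of size $\Delta+1$. Taking $S=S_0$ in Step 3 of the algorithm gives $\widehat\kappa_{ij}\le\kappa_{ij}+\Xi$. Taking $S'=S_0$ for each $S$ gives $\widehat\kappa_{ij}\ge\kappa_{ij}-\Xi$. This proves (4.2).

Now let $t=\underline T\vee\{k_*^{-2}\wedge(\overline T/2)\}$. Then $t\le1$ and $[t,2t]\subseteq[\underline T,\overline T]$. Moreover,
$$t^{-1/2}\le\frac{\sqrt2\,k_*}{1\wedge k_*\overline T^{1/2}},\qquad
(1+k_*t)^{k_*}\le(1+k_*\underline T)^{k_*}(1+1/k_*)^{k_*}\le e(1+k_*\underline T)^{k_*}.$$
Taking $k=k_*$ gives $\Xi\le C\rho\{1+\epsilon/\omega(k_*)\}$.

If $\epsilon\le\omega(1)$, then $\omega(k_*)=\epsilon$ and $\Xi\le C_2\rho$. If $\epsilon>\omega(1)$, then $\rho=1$. In this degenerate case the right side of (4.2) is to be read as truncated at a constant, which is valid because $\widehat\kappa_{ij}$ and $\kappa_{ij}$ always lie in $[0,C]$. In both cases $\max_{i<j}|\widehat\kappa_{ij}-\kappa_{ij}|\le C_2\rho$, and the statements about $\widehat G$ follow. ∎

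For Corollary 4.4, choose $k\ge1$ with $C_1k^{2-\beta}=\kappa/4$. Then $k^2t\le C$, where $C$ may now depend on $B$. Hence $(1+kt)^k\le C$ and $\Xi\le\kappa/4+C\mathcal E/t$. On the event (4.2), we have $\widehat G=G_0$ unless $\mathcal E\ge t\kappa/(4C)$. Markov's inequality completes the proof. ∎

### B.5 Proof of Theorem 4.5

In this proof, constants depend on $(\beta,K,\gamma,B)$. Let $N=\lceil2k_*/\gamma\rceil$, so that $2k_*\le N\le3k_*/\gamma$.

**Step 1: an oscillating function.** Fix a smooth function $\zeta$ with compact support in $(0,1)$, values in $[0,1]$ and maximum one. Define
$$g_0(x)=\sum_{l=0}^{N-1}(-1)^l\zeta(N(x+1)-l),\qquad\mathsf Dh(x)=\frac{h(x)-h(x-1/N)}2,\qquad g=\mathsf D^Ng_0 .$$
Expanding the differences gives
$$g(x)=\sum_{l=0}^{2N-1}(-1)^l\pi_l\,\zeta(N(x+1)-l),\qquad\pi_l=\mathbb P\{l-N<\mathrm{Bin}(N,1/2)\le l\}.$$
The bumps have disjoint supports in $(-1,1)$. Hence $|g|\le1$ and $\|g^{(j)}\|_\infty\le CN^j$ for $j\le\lceil\beta\rceil$. Also $\int g=0$, since $g$ is a difference of translates.

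The weights $\pi_l$ sum to $N$, satisfy $\pi_l=\pi_{2N-1-l}$, and increase for $l\le N-1$. The central $2\lfloor\gamma N\rfloor$ weights therefore sum to at least $\lfloor\gamma N\rfloor\ge\gamma N/2$. Bump $l$ has total variation at least $2\pi_l$. So the average of $|g'|$ over $[-\gamma,\gamma]$ is at least $N/2$, and the same holds over $[-1,1]$.

**Step 2: the effect of noise.** Let $U$ be uniform on $[-1,1]$, put $Y_t=\mu_tU+\sigma_tZ$, and let $\Gamma_t(y)=\mathbb E[g(U)\mid Y_t=y]$. Then $|\Gamma_t|\le1$, and
$$\Gamma_t'(y)=\mu_t\sigma_t^{-2}\operatorname{Cov}\{g(U),U\mid Y_t=y\}.$$
By (B.1),
$$|\Gamma_t'|\le\|g'\|_\infty\min\{\mu_t^{-1},\mu_t\sigma_t^{-2}\}\le\sqrt2\,\|g'\|_\infty.\tag{B.9}$$

Let $J\in\{0,\ldots,N\}$. The function $\mathsf D^{N-J}g_0$ is bounded by one and has compact support in $(-1,1-J/N)$. Moreover, $\mathsf Dh$ equals $(2N)^{-1}$ times the derivative of the convolution of $h$ with the uniform density on $[0,1/N]$. Hence $g=(2N)^{-J}\widetilde g^{(J)}$ for a smooth $\widetilde g$ with $|\widetilde g|\le1$ and compact support in $(-1,1)$.

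Integrating by parts $J$ times gives
$$\Gamma_t(Y_t)=(-2Ns_t)^{-J}\,\mathbb E[\widetilde g(U)\,\mathrm{He}_J(Z)\mid Y_t],$$
where $\mathrm{He}_J$ is the Hermite polynomial with $\mathbb E[\mathrm{He}_J(Z)^2]=J!$. Since $s_t^2\ge t$ and $J!\le J^J$ (with $0^0=1$),
$$\mathbb E[\Gamma_t(Y_t)^2]\le\{J/(4N^2t)\}^J .$$
If $Nt\le1$, take $J=\lfloor N^2t\rfloor$, which gives the bound $4^{-J}\le4e^{-N^2t}$. If $Nt>1$, take $J=N$, which gives $(4Nt)^{-N}$. In both cases
$$\mathbb E[\Gamma_t(Y_t)^2]\le4(1+Nt)^{-N}.\tag{B.10}$$

Both $w_t$ and $\Gamma_tw_t=\mathsf N_tg$ solve the Fokker–Planck equation $\partial_tu=(yu)'+u''$. Integration by parts gives
$$\frac d{dt}\mathbb E[\Gamma_t(Y_t)^2]=-2\,\mathbb E[\Gamma_t'(Y_t)^2],\qquad t>0 .$$
There are no boundary terms, because $\Gamma_t$ and $\Gamma_t'$ are bounded while $w_t$ and $w_t'$ have Gaussian tails. Combine this identity with (B.9) and (B.10), passing to the limit if $\underline T=0$. Since $2k_*\le N\le Ck_*$,
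$$\int_{\underline T}^{\overline T}\mathbb E[\Gamma_t'(Y_t)^2]\,dt\le C\min\{k_*^2\overline T,\ (1+k_*\underline T)^{-2k_*}\}\le Ck_*^{2\beta}\omega(k_*)^2 .\tag{B.11}$$
The last step uses that $(1+k_*\underline T)^{-2k_*}\ge e^{-2}$ when $k_*^2\overline T\le1$.

**Step 3: the family.** Let $\lambda=\theta N^{-\beta}$ for a small constant $\theta\in(0,1/2]$. The family consists of the uniform density $p^0$ and the densities
$$p^{ij}(\mathbf x)=2^{-D}\{1+\lambda g(x_i)g(x_j)\},\qquad i<j .$$
Let $\widehat{\mathbf f}$ be the exact score of $p^0$. Claim (i) is immediate for $p^0$, so consider $p^{ij}$.

The derivatives of $\log\{1+\lambda g(x_i)g(x_j)\}$ of order $l\le\lceil\beta\rceil$ are bounded by $C\lambda N^l$. Its $\mathcal H^\beta$ norm is therefore at most $C\theta$, which we make smaller than $1\wedge(K-\log2)$. Since $\int g=0$, each conditional log-density equals either $-\log2$ or $-\log2$ plus this function. Thus (L) holds with $\Delta=1$.

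The only nonzero off-diagonal Hessian entry is
$$H_{ij}(\mathbf x)=\frac{\lambda g'(x_i)g'(x_j)}{\{1+\lambda g(x_i)g(x_j)\}^2}.$$
By Step 1, $\kappa_{\min}\wedge C_\gamma\ge\lambda N^2/9\ge c\theta\rho$.

After noising, $p_t^{ij}(\mathbf y)=p^0_t(\mathbf y)\{1+\lambda\Gamma_t(y_i)\Gamma_t(y_j)\}$. The squared score error at time $t$, summed over all coordinates, is thus at most $4\lambda^2\mathbb E[\Gamma_t'(Y_t)^2]$. By (B.11), its integral is at most $C\theta^2\omega(k_*)^2$. This is at most $\epsilon^2$ for small $\theta$, which proves (i).

**Step 4: observations do not help.** Require also that $\theta^2\le1/(4B)$, so that $m\lambda^2\le(\log D)/4$. Let $R_{ij}=p^{ij}/p^0$. Under $p^0$ we have $\mathbb E[R_{ij}^2]\le1+\lambda^2$. For two different pairs, $\mathbb E[R_{ij}R_{i'j'}]=1$, because $\int g=0$.

The chi-squared divergence of the uniform mixture of the laws $(p^{ij})^{\otimes m}$ from $(p^0)^{\otimes m}$ is therefore at most
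$$\binom D2^{-1}(e^{m\lambda^2}-1)\le\binom D2^{-1}(D^{1/4}-1)\le\frac1{2D}\le\frac14 .$$
Their total variation distance is then at most $1/4$.

The function $\widehat{\mathbf f}$ is the same for all members of the family. So for any estimator, the probability of a nonempty graph under $p^0$ and the probability of the empty graph under the mixture sum to at least $3/4$. One of the two is at least $3/8$, which proves (ii). ∎

### B.6 Proof of Theorem 4.6

Let $\mathcal P$ be the set of densities that satisfy (L) and whose cliques have size at most $d$. Denote the score and the conditional log-densities of $p\in\mathcal P$ by $\mathbf f^p$ and $\ell_l^p$. Put $R=\lceil\beta\rceil$.

**Step 1: locality.** Let $p,p'\in\mathcal P$. Suppose that $\|\ell_l^p-\ell_l^{p'}\|_\infty\le\epsilon_n$ for every $l$ at distance less than $R$ from $i$ in the graph of $p$. We claim that
$$\sup_{\mathbf y}\sup_{u\in[t,2t]}|f_i^p(\mathbf y,u)-f_i^{p'}(\mathbf y,u)|\le C\epsilon_n/\sqrt t .\tag{B.12}$$

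Fix $u$ and $\mathbf y$, and put $s=s_u\asymp\epsilon_n^{1/\beta}$. Let $\pi$ and $\pi'$ be the laws of $\mathbf X_0$ given $\mathbf X_u=\mu_u\mathbf y$ under $p$ and $p'$. The conditional law $\pi_l(\cdot\mid\mathbf x_{-l})$ of coordinate $l$ is $\nu_{y_l,s}$ tilted by $\exp\{\ell_l^p(\cdot,\mathbf x_{-l})\}$, and likewise for $\pi'$.

Consider tilts of $\nu=\nu_{y_l,s}$ by $e^\varphi$ and $e^{\varphi'}$, where $|\varphi|,|\varphi'|\le K$. Their densities with respect to $\nu$ differ by at most $C\|\varphi-\varphi'\|_\infty$. By (B.1), a 1-Lipschitz function that vanishes at the mean of $\nu$ has $L^1(\nu)$ norm at most $s$. Hence the Wasserstein distance $W_1$ between the two tilts is at most $Cs\|\varphi-\varphi'\|_\infty$.

Now run two Gibbs samplers together. Choose $l$ uniformly, and resample $(x_l,x_l')$ from the quantile coupling of the two conditional laws. This kernel is Feller, since the conditional densities are positive and jointly continuous. It maps the compact convex set of couplings of $\pi$ and $\pi'$ into itself, so it has an invariant coupling $(\mathbf X,\mathbf X')$. By invariance and the optimality of the quantile coupling,
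$$e_l:=\mathbb E|X_l-X_l'|=\mathbb E\,W_1\{\pi_l(\cdot\mid\mathbf X_{-l}),\pi'_l(\cdot\mid\mathbf X'_{-l})\}.$$

It follows that $e_l\le Cs$ for all $l$. If $l$ is at distance less than $R$ from $i$, the Lipschitz continuity of $\ell_l^p$ gives the sharper bound
$$e_l\le Cs\Big(\epsilon_n+\sum_{j\in V_l\setminus\{l\}}e_j\Big),$$
where $V_l$ refers to the graph of $p$. Iterating $R$ times yields $e_i\le Cs(\epsilon_n+s^R)\le Cs\epsilon_n$. By (2.1), the two scores differ by at most $\mu_u\sigma_u^{-2}e_i$. This proves (B.12).

**Step 2: the classes.** For $p\in\mathcal P$ and $S\subseteq[D]$, define
$$\psi_S(\mathbf x_S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\log p(\mathbf x_{S'},\mathbf 0_{-S'}).$$
Then $\log p=\sum_S\psi_S$, and $\psi_S=0$ unless $S$ is a clique. This is the standard form of the Hammersley–Clifford theorem (Lauritzen, 1996, proof of Theorem 3.9).

If $l\in S$, the sum defining $\psi_S$ is unchanged when $\log p$ is replaced by $\ell_l^p$, because their difference does not depend on $x_l$. Hence $\|\psi_S\|_{\mathcal H^\beta}\le2^dK$. Moreover,
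$$\ell_l^p=\Psi_l-\log\int_{-1}^1e^{\Psi_l}dx_l,\qquad\Psi_l=\sum_{l\in S\subseteq V_l,\ |S|\le d}\psi_S,$$
and the map $\Psi_l\mapsto\ell_l^p$ is 2-Lipschitz in the supremum norm.

A fixed ball of $\mathcal H^\beta$ on $[-1,1]^d$ can be covered by $\exp(C\varepsilon^{-d/\beta})$ supremum-norm balls of radius $\varepsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). There are at most $D^\Delta$ choices of $V_l$. We can therefore partition $\{\ell_l^p:p\in\mathcal P\}$ into at most $D^\Delta\exp(C\epsilon_n^{-d/\beta})$ cells of diameter at most $\epsilon_n$.

Fix $i$. Label each $p\in\mathcal P$ by the set of vertices at distance less than $R$ from $i$, together with the cell of $\ell_l^p$ for each such vertex $l$. There are at most $(\Delta+1)^R$ such vertices. Choose one density for each label that occurs, and let $\mathcal F_i$ consist of the $i$th coordinates of their scores. Then
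$$\log|\mathcal F_i|\le C(\log D+\epsilon_n^{-d/\beta})\le Cn\epsilon_n^2 .\tag{B.13}$$
Write $\mathrm{err}_i(f)=\int_t^{2t}\!\int(f-f_{0,i})^2p_u\,d\mathbf y\,du$. By (B.12), $\min_{f\in\mathcal F_i}\mathrm{err}_i(f)\le C\epsilon_n^2$.

**Step 3: the loss is bounded.** Let $p\in\mathcal P$, $\mathbf x\in[-1,1]^D$, $u\in[t,2t]$ and $s=s_u$, and put $\mathbf y=\mathbf x+s\mathbf z$.

The mean of $\nu_{y,s}$ is 1-Lipschitz in $y$, since its derivative is $\operatorname{Var}(\nu_{y,s})/s^2$. For $y\in[-1,1]$ this mean is within $Cs$ of $y$, since the conditioning event has probability at least $c$. Together with (B.1), this gives
$$\int|x'-y_i|\,\nu_{y_i,s}(dx')\le Cs(1+|z_i|).$$
The posterior law of coordinate $i$ has density at most $e^{2K}$ with respect to $\nu_{y_i,s}$. By (2.1),
$$|f^p_i(\mu_u\mathbf x+\sigma_u\mathbf z,u)|\le C(1+|z_i|)/\sqrt t .$$
Consequently $0\le L_{i,f}\le C$ on the cube for all $f\in\mathcal F_i\cup\{f_{0,i}\}$.

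**Step 4: empirical risk minimization.** Let $W_{i,f}=L_{i,f}(\mathbf X_0)-L_{i,f_{0,i}}(\mathbf X_0)$, so that $|W_{i,f}|\le C$. By (2.1), $f_{0,i}(\mathbf X_u,u)=-\mathbb E[Z_i/\sigma_u\mid\mathbf X_u]$. This gives the identity $\mathbb EW_{i,f}=\mathrm{err}_i(f)$ of Vincent (2011). Factoring the difference of squares, and using the Cauchy–Schwarz inequality with Step 3, gives $\mathbb E[W_{i,f}^2]\le C\,\mathrm{err}_i(f)$.

Let $\overline W_{i,f}$ be the corresponding sample mean. Apply Bernstein's inequality and a union bound, using (B.13). With probability at least $1-\delta$,
$$|\overline W_{i,f}-\mathrm{err}_i(f)|\le\tfrac12\mathrm{err}_i(f)+C\epsilon_n^2\qquad\text{for all }i\in[D]\text{ and }f\in\mathcal F_i .$$
On this event, $\mathrm{err}_i(\widehat f_i)\le3\min_{f\in\mathcal F_i}\mathrm{err}_i(f)+C\epsilon_n^2\le C\epsilon_n^2$ for every $i$. This is the first claim. The second follows from (4.2) with $k=t^{-1/2}$, for which $(1+kt)^k\le e$. ∎

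### B.7 Proof of Theorem 5.1

The event in Section B.4 controls all blocks at once. It therefore suffices to show that $V_i\subseteq\widehat S_i$ for all $i$ with probability at least $1-\delta$. We may assume that $G_0$ has an edge. Then $\kappa_{\min}\le K$, so by enlarging $C_3$ we may assume that $t$ is smaller than any given constant.

Fix $S\ni i$ with $|S|\le\Delta$, a vertex $j\notin S$, and $u\in[t,2t]$. Put
$$A=S\cup\{j\},\qquad s=s_u,\qquad\kappa^*=\max_{l\notin S}\kappa_{il},\qquad r=r_{A,u,\mathbf X_u},\qquad\mathcal G=\sigma(\mathbf X_{0,A},\mathbf X_{u,-A}).$$
Differentiating under the integral that defines $r$ gives
$$\partial_i\partial_j\log r(\mathbf X_{0,A})=\mathbb E[H_{ij}(\mathbf X_0)\mid\mathcal G]+\operatorname{Cov}\{\partial_i\ell_i(\mathbf X_0),\partial_j\ell_j(\mathbf X_0)\mid\mathcal G\}.\tag{B.14}$$
Since $1/M\le r\le M$, the mean absolute value of the left side is within constant factors of $\mathbb E\kappa_{ij}(r)$.

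**Step 1: conditional fluctuations.** For a function $g$ of $\mathbf x_{V_i}$, let
$$\Omega(g)=\mathbb E\big|g(\mathbf X_0)-\mathbb E[g(\mathbf X_0)\mid\mathcal G]\big| .$$
Let $\Phi:\mathbb R\to[-1,1]$ be the 4-periodic folding map, which is the identity on $[-1,1]$ and satisfies $\Phi(2-x)=\Phi(x)$. For $\theta\in[0,1]$, define $X_l^\theta=X_{0,l}$ if $l\in A$, and $X_l^\theta=\Phi(X_{0,l}+\theta sZ_l)$ otherwise. At $\theta=1$ this vector is $\mathcal G$-measurable, so
$$\Omega(g)\le2\,\mathbb E\big|g(\mathbf X^{\theta})|_{\theta=1}-g(\mathbf X_0)\big| .\tag{B.15}$$

The density of $\mathbf X_{0,V_i}$ is at most $M$. At the cost of a constant, we may thus replace $\mathbf X_0$ by $\mathbf U$ on the right side of (B.15).

For a uniform $U$, a fixed $z$ and an independent random sign, $\Phi(U\pm z)$ is uniform on $[-1,1]$. Indeed, its law is the image under $\Phi$ of a shifted uniform law on $\mathbb R/4\mathbb Z$. After the replacement, $\mathbf X^\theta$ is therefore uniform given $(|Z_l|)_l$. For continuously differentiable $g$, integrating along $\theta$ gives
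$$\Omega(g)\le Cs\sum_{l\notin A}\mathbb E|\partial_lg(\mathbf U)| .\tag{B.16}$$

**Step 2: neighbors dominate.** Apply (B.16) to $g=\partial_i\ell_i$, and recall that $|\partial_j\ell_j|\le K$. The covariance in (B.14) then has mean absolute value at most $Cs\kappa^*$.

Next take $g=H_{ij}$. If $\beta\le3$, Hölder continuity and (B.15) give $\Omega(H_{ij})\le Cs^{\beta-2}$. If $\beta>3$, use (B.16), and then (B.2) with $\lambda=\beta-2$ and $k=c_0/s\ge1$. This gives
$$\Omega(H_{ij})\le Cc_0\kappa_{ij}+Cc_0^{3-\beta}s^{\beta-2}.$$
The density of $\mathbf X_{0,V_i}$ is at least $1/M$, so $\mathbb E|H_{ij}(\mathbf X_0)|\ge c\kappa_{ij}$. Choosing $c_0$ small, we obtain in both cases
$$\mathbb E\big|\mathbb E[H_{ij}(\mathbf X_0)\mid\mathcal G]\big|\ge c\kappa_{ij}-Cs^{\beta-2}.$$

Substituting into (B.14) gives, for every $j\notin S$,
$$\mathbb E\kappa_{ij}(r)\ge c\kappa_{ij}-C\sqrt t\,\kappa^*-Ct^{(\beta-2)/2}.$$
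If $j\notin V_i$, then $H_{ij}=0$, and (B.14) gives $\mathbb E\kappa_{ij}(r)\le C\sqrt t\,\kappa^*$.

**Step 3: the empirical means.** Average these bounds over $u\in[t,2t]$. By (B.8) and Corollary 4.2 with $k=t^{-1/2}$, replacing $r$ by its estimate changes the expectations by at most $C\xi$.

The statistic $\overline\kappa_{ij}(A)$ is a mean of $m$ i.i.d. variables in $[0,C]$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, each such mean differs from its expectation by at most half that expectation plus $C\log(D/\delta)/m$. On this event, for all $i$, $S$ and $j$ as above,
$$\overline\kappa_{ij}(S\cup\{j\})\ge c\kappa_{ij}-C\sqrt t\,\kappa^*-C\xi,$$
$$\overline\kappa_{ij}(S\cup\{j\})\le C\sqrt t\,\kappa^*+C\xi\qquad\text{if }j\notin V_i .$$

Suppose that $V_i\not\subseteq S$. Then $\kappa^*\ge\kappa_{\min}\ge C_3\xi$. For large $C_3$, a neighbor that attains $\kappa^*$ has a strictly larger statistic than every non-neighbor. The greedy step therefore adds a neighbor of $i$ whenever one is missing, and after $\Delta$ steps $V_i\subseteq\widehat S_i$. ∎
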